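# The Cost of Intersecting Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Rischel's argument that two variables have a minimal causal structure, two graphs that each fit a model with abstraction error $\epsilon$ are replaced by their intersection, at error $2\epsilon$. We ask how far this extends to two DAGs of in-degree at most $d$ on the same $n$ finite variables. The best constant that can replace 2 is $O(\min\{\sqrt n,2^{d/2}\})$ and $\Omega(\min\{\sqrt{n/\log n},2^{d/2}\})$, where the lower bound allows large outcome sets. Once $d$ is a sufficiently large multiple of $\log n$, the constant has order $\sqrt n$, even for binary variables. In particular, a graph can fit a large model almost exactly, yet have almost the largest possible error after its spurious edges are removed.

## 1 Introduction

> Plurality should not be posited without necessity.
>
> William of Ockham

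Suppose that two causal graphs both account for the behavior of a system under every intervention. An edge that is missing from either graph is then unnecessary, and one would like to keep only the edges they share. For exact descriptions this does no harm, which is why a smallest causal graph exists. We study what it costs when the descriptions are approximate.

In [8], Rischel measures the error of an abstraction by the largest Jensen–Shannon distance between the predictions of two models under intervention. His final result, Proposition 5.18, gives a minimal causal structure for two variables in a profinite model. Its proof passes to a finite model, and argues that if $X\to Y$ and $Y\to X$ both fit within $\epsilon$, then the graph with no edges fits within $2\epsilon$. Since profinite models have arbitrarily large finite views, one would like such an estimate to be uniform in the number of variables.

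We show that it is not, and we find the rate at which it deteriorates. Write $\delta(G)$ for the least error achievable with the graph $G$. Let $K(n,d)$ be the best constant in
$$\delta(G\cap H)\le K(n,d)\,\bigl(\delta(G)+\delta(H)\bigr)$$
for DAGs of in-degree at most $d$ on a common set of at most $n$ finite variables. We prove that
$$K(n,d)=\Theta\bigl(\min\{\sqrt n,\,2^{d/2}\}\bigr)$$
if $d\le \lg n-\lg\lg n$, or if $d$ is at least a sufficiently large multiple of $\lg n$. In between, our bounds differ by a factor $O(\sqrt{\lg n})$. Edges shared by $G$ and $H$ are essential to the exponential loss: when there are none, as in Rischel's case, the factor is $O(d)$.

There is earlier work on the cost of deleting edges. Rischel–Weichwald [9] bound the error of successive deletions by the sum of their errors, each measured against the preceding model. Here both errors are measured against the original model, so that bound does not apply. Wright–Smith [11] measure the cost of deleting an edge from a conditional probability table in total variation. Janzing et al [6] define a causal strength that can be positive on a set of edges while vanishing on each of them. Kenig [7] shows that the intersection axiom for conditional independence has no approximate version with a finite constant. These last two failures concern quantities averaged over an observational distribution. With all interventions available, a single mechanism loses only a factor of two, and a large loss has to come from many mechanisms together.

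Our upper bound $O(\sqrt n)$ follows quickly from the subadditivity of squared Hellinger distance, due to Daskalakis–Pan [4] and, for causal models, Acharya et al [1]. We also take from [1] the idea of reaching many parent configurations with one random intervention. The lower bounds use the secret sharing scheme of Ito–Saito–Nishizeki [5], and the idea of testing an encoding before decoding it, as in Blum–Luby–Rubinfeld [2]. The new results are the lower bounds and the upper bounds in terms of $d$. We know of no earlier result showing that $K$ is unbounded.

### 1.1 Guide to reading

Section 2 collects two facts about Hellinger distance. Section 3 gives the definitions and states the theorems. Section 4 constructs the examples, and Section 5 proves the upper bounds. These last two sections can be read independently. Section 5.1 is the most technical part and may be skipped at first. Throughout, $\lg$ is the base two logarithm.

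## 2 Probability theory

**Definition 2.1.** For distributions $p,q$ on a finite set, $d_{\mathrm{JSD}}(p,q)$ is the square root of their Jensen–Shannon divergence in bits. It is a metric bounded by 1, and it does not increase when a kernel is applied to both arguments [8, Section 3.2]. The *Hellinger distance* is the metric $h$ given by
$$h^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}=\frac12\sum_y\Bigl(\sqrt{p(y)}-\sqrt{q(y)}\Bigr)^2 .$$

The two distances are known to be equivalent.

**Lemma 2.2.** $h\le d_{\mathrm{JSD}}\le\sqrt2\,h$.

*Proof.* Let $\operatorname{ent}(t)$ be the binary entropy in bits, and put $u=2\sqrt{t(1-t)}$. Topsøe [10] proves $u^2\le \operatorname{ent}(t)\le u^{1/\ln 2}$. Hence $1-u\le1-\operatorname{ent}(t)\le2(1-u)$. Take $t=p(y)/(p(y)+q(y))$ and average with weights $(p(y)+q(y))/2$. The average of $1-u$ is $h^2$, and the average of $1-\operatorname{ent}(t)$ is $d_{\mathrm{JSD}}^2$. □

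The first part of the next lemma is a form of the subadditivity in [1, 4].

**Lemma 2.3.** Let $\mu,\nu$ be distributions of $y=(y_1,\dots,y_k)$, generated by kernels $\mu_i(y_{<i})$ and $\nu_i(y_{<i})$. Put $S(y)=\sum_i h^2(\mu_i(y_{<i}),\nu_i(y_{<i}))$.

1. $h^2(\mu,\nu)\le\max_y S(y)$.
2. If $S$ is constant, then $h^2(\mu,\nu)\ge1-e^{-S}\ge S/(1+S)$.
3. If $0\le Z(y)\le \min\{S(y),W\}$ for a constant $W$, then $\mathbb E_\mu Z\le2(1+W)\,h^2(\mu,\nu)$.

*Proof.* Put $\rho_i=1-h^2(\mu_i,\nu_i)$, a function of $y_{<i}$, and put $\Pi=\prod_i\rho_i$. Let $\kappa$ be the distribution generated by the kernels $\sqrt{\mu_i\nu_i}/\rho_i$, chosen arbitrarily where $\rho_i=0$. Then $\sqrt{\mu\nu}=\kappa\Pi$, so $h^2(\mu,\nu)=\mathbb E_\kappa(1-\Pi)$. Parts 1 and 2 follow from
$$1-S\le\Pi\le e^{-S}\le 1/(1+S).$$
This also gives $\Pi S\le1-\Pi$, and so $\sum_y\sqrt{\mu\nu}\,S\le h^2(\mu,\nu)$. For part 3, multiply the inequality $\mu\le2\sqrt{\mu\nu}+(\sqrt\mu-\sqrt\nu)^2$ by $Z$ and sum over $y$. □

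## 3 Fitting a graph to a model

**Definition 3.1.** A *model* $P$ consists of a DAG on a finite set $V$, a finite nonempty outcome set $\mathcal X_v$ for each $v\in V$, and a kernel $p_v$ from the outcomes of the parents of $v$ to $\mathcal X_v$, called its *mechanism*.

An *assignment* is an element $z\in\prod_v\mathcal X_v$. We write $p_v(z)$ for the distribution obtained by reading the parents' values from $z$. For $I\subseteq V$, we write $P^{I,z}$ for the distribution of the variables in $I$ when the others are set according to $z$ and those in $I$ are generated by their mechanisms.

**Definition 3.2.** A *coarsening* $\alpha$ of a model $M$ consists of

1. a finite set $V$, with outcome sets $\mathcal X_v$;
2. disjoint nonempty sets $\alpha^{-1}(v)$ of variables of $M$;
3. for each $v$, a surjection from the joint outcomes of $\alpha^{-1}(v)$ to $\mathcal X_v$.

If $P$ is a model with these variables and outcome sets, then $\alpha$ is an abstraction $M\to P$ in the sense of [8, Definition 4.10]. We write $e_\alpha(P)$ for its error [8, Definition 4.15]. This is the maximum, over disjoint $X,Y\subseteq V$ and values $m$ of $\alpha^{-1}(X)$, of $d_{\mathrm{JSD}}$ between

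- the image under $\alpha$ of the distribution of $\alpha^{-1}(Y)$ in $M$ under $\operatorname{do}(m)$, and
- the distribution of $Y$ in $P$ under $\operatorname{do}(X=\alpha(m))$.

**Definition 3.3.** For a DAG $G$ on $V$, let $\delta_\alpha(G)$ be the infimum of $e_\alpha(P)$ over models $P$ with graph $G$. When $\alpha$ is the identity of $M$, we write $\delta_M(G)$.

Let $K(n,d)$ be the least constant such that
$$\delta_\alpha(G\cap H)\le K(n,d)\bigl(\delta_\alpha(G)+\delta_\alpha(H)\bigr)$$
for all $M$, all $\alpha$ with $|V|\le n$, and all DAGs $G,H$ on $V$ of in-degree at most $d$. Here $G\cap H$ consists of the directed edges that lie in both graphs.

The union of $G$ and $H$ may have cycles. The variables are the same for all three graphs, so we do not introduce an extra confounding variable, as some cases of [8, Proposition 5.18] do.

**Theorem 3.4.** There are absolute constants $c_1,c_2,c_3>0$ such that the following hold for all $n\ge2$ and $d\ge1$.

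1. $K(n,d)\ge c_1\min\{\sqrt{n/\lg n},\,2^{d/2}\}$.
2. If $d\ge c_3\lg n$, then $K(n,d)\ge c_1\sqrt n$, and binary variables suffice for this.
3. $K(n,d)\le c_2\min\{\sqrt n,\,2^{d/2}\}$.
4. If $G$ and $H$ have no common edge, the inequality of Definition 3.3 holds with constant $c_2d$.

The examples also rule out nonlinear estimates that are uniform in $n$ and $d$.

**Theorem 3.5.** Let $0<\epsilon<1/2$. There is a model $M$ with $O(\epsilon^{-2}\lg(1/\epsilon))$ binary variables and strictly positive mechanisms, and there are DAGs $G,H$ of in-degree $O(\lg(1/\epsilon))$, such that $G$ is the graph of $M$ and
$$\delta_M(G)=0,\qquad\delta_M(H)\le\epsilon,\qquad\delta_M(G\cap H)\ge1-\epsilon .$$

Thus $H$ fits well only with the help of edges along which $M$ has no causal influence.

For the proofs, we compare models with the same variables and outcome sets by
$$\Delta(P,Q)=\max_{I,z}h(P^{I,z},Q^{I,z}).$$

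**Lemma 3.6.** For any coarsening $\alpha$ with these variables and outcome sets,
$$\Delta(P,Q)\le e_\alpha(P)+e_\alpha(Q),\qquad e_\alpha(Q)\le e_\alpha(P)+\sqrt2\,\Delta(P,Q).$$
In particular, if $\alpha$ is the identity of $M$, then $\Delta(M,Q)\le e_\alpha(Q)\le\sqrt2\,\Delta(M,Q)$.

*Proof.* By surjectivity, every intervention on $V\setminus I$ is the image of an intervention in $M$. Compare both $P^{I,z}$ and $Q^{I,z}$ with the prediction of $M$ for that intervention. The triangle inequality and Lemma 2.2 give the first claim. The second follows from the same two facts, since the distribution of $Y$ under an intervention on $X$ is a marginal of the distribution of $V\setminus X$. □

**Lemma 3.7.** Let $P,Q$ have graphs $G,H$, and put $\eta=\Delta(P,Q)^2$.

1. If $G\cup H$ is acyclic, then $\eta\le\max_z\sum_vh^2(p_v(z),q_v(z))$.
2. $h^2(p_v(z),q_v(z))\le\eta$ for all $v$ and $z$.
3. If $G,H$ have in-degree at most $d$, where $d\ge1$, and $\eta\le1/2$, then $\sum_vh^2(p_v(z),q_v(z))\le10d\eta$ for all $z$.

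*Proof.* Part 1 is Lemma 2.3(1), applied along a common topological order. For part 2, take $I=\{v\}$.

For part 3, any $t$ vertices span at most $2dt$ edges of $G\cup H$, so one of them has at most $4d$ neighbors among the others. We can therefore partition $V$ greedily into at most $4d+1\le5d$ sets $I$ that contain no edge. For each such set, $P^{I,z}$ and $Q^{I,z}$ are product distributions. By Lemma 2.3(2), the sum over $I$ is at most $\eta/(1-\eta)\le2\eta$. □

## 4 Lower bounds

### 4.1 Readouts

Our examples have a layer of roots and a layer of leaves. Each leaf has two ways of reading a bit from the roots. However the roots are set, the two readings agree at almost every leaf. Nevertheless, the roots used by both readings do not determine the bit.

**Definition 4.1.** Let $N\ge2$ and $L\ge1$. An *$(N,L)$-readout* consists of finitely many roots with finite outcome sets, and $N$ leaves. Each leaf $v$ has disjoint sets of roots $C_v,A_v,B_v$ and two $\{0,1\}$-valued functions: $f_v$, of the roots in $C_v\cup A_v$, and $g_v$, of the roots in $C_v\cup B_v$. We require the following.

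1. *Agreement.* For every assignment $z$ of the roots, at most $L$ leaves have $f_v(z)\ne g_v(z)$.
2. *Secrecy.* There is a random assignment $Z$ of the roots such that, for every leaf $v$, the bit $f_v(Z)$ is uniform and independent of $Z_{C_v}$.

The associated graphs $G$ and $H$ give the leaf $v$ the parents $C_v\cup A_v$ and $C_v\cup B_v$, respectively, and have no other edges.

**Lemma 4.2.** Given an $(N,L)$-readout and $0<\lambda<1$, there is a model $M$ with graph $G$, binary leaves and strictly positive mechanisms such that
$$\delta_M(H)^2\le2L\lambda,\qquad\delta_M(G\cap H)^2\ge1-e^{-N\lambda/4}.$$
If the graphs have at most $n$ vertices and in-degree at most $d$, then $K(n,d)\ge\frac14\sqrt{N/L}$.

*Proof.* Choose strictly positive distributions $b_0,b_1$ on $\{0,1\}$ with $h^2(b_0,b_1)=\lambda$. In $M$, the roots are uniform and the leaf $v$ has distribution $b_{f_v(z)}$. Define $Q$ on $H$ in the same way, using $g_v$. Agreement and Lemma 3.7(1) give $\Delta(M,Q)^2\le L\lambda$. The first inequality follows by Lemma 3.6.

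Now let $R$ be any model with graph $G\cap H$. For every distribution $r$, the triangle inequality gives $h^2(b_0,r)+h^2(b_1,r)\ge\lambda/2$. Since $r_v(Z)$ depends only on $Z_{C_v}$, secrecy implies
$$\mathbb E\,h^2\bigl(b_{f_v(Z)},r_v(Z)\bigr)\ge\lambda/4 .$$
So some assignment $z$ has $\sum_vh^2(b_{f_v(z)},r_v(z))\ge N\lambda/4$. Intervene to set the roots to $z$. The leaves are then independent in both models, and Lemmas 2.3(2) and 3.6 give the second inequality.

For the last claim, take $\lambda=1/N$, and note that $\delta_M(G)=0$ and $(1-e^{-1/4})/2>1/16$. □

### 4.2 Secret sharing

**Proposition 4.3.** There is an absolute constant $\Lambda$ such that, for every $k\ge1$, there is a $(k4^k,2\Lambda k)$-readout with $3k$ roots whose graphs have in-degree $2k$.

We use the scheme of [5]. The roots are $1,\dots,3k$. A *secret* $s$ assigns a bit $s(D)$ to every set $D$ of $k$ roots. An outcome $z_u$ of the root $u$ assigns a bit $z_u(D)$ to every such $D$ with $u\notin D$. Given an assignment $z$ of the roots, the *support* of a secret is
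$$U(s)=\{u: z_u(D)=s(D)\text{ for all }D\not\ni u\}.$$
We need two lemmas. The first limits how many large supports there can be.

**Lemma 4.4.** For every assignment $z$,
$$\sum_{s:\,|U(s)|>k}\bigl(|U(s)|-k\bigr)\le2k .$$

*Proof.* For a nonempty set $T$ of secrets, put $U(T)=\bigcup_{s\in T}U(s)$. It suffices to show that
$$\sum_{s\in T}(|U(s)|-k)\le|U(T)|-k .$$
We use induction on $|T|$. For one secret this is an equality. Otherwise, choose $D$ on which two members of $T$ differ, and split $T$ into $T_0,T_1$ according to $s(D)$. A root outside $D$ records a value at $D$, so $U(T_0)\cap U(T_1)\subseteq D$. By induction the sum is at most $|U(T_0)|+|U(T_1)|-2k\le|U(T)|-k$. □

A *triple* is an ordered partition $(C,A,B)$ of the roots into three sets of size $k$. We call it *one-sided* for a set $U$ if $C\subseteq U$ and $U$ is disjoint from $A$ or from $B$.

**Lemma 4.5.** There is an absolute integer $\Lambda$ with the following property. For every $k\ge1$ there is a list of $N=k4^k$ triples such that, for every set $U$ with $|U|>k$, at most $\Lambda(|U|-k)$ of them are one-sided for $U$.

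*Proof.* Choose the triples independently and uniformly. Let $|U|=k+j$. No triple is one-sided if $j>k$, so assume $1\le j\le k$. By symmetry, we may compute the probability that $C\subseteq U$ and $A\cap U=\emptyset$ by fixing the triple and choosing $U$ at random. It equals
$$\pi_j=\binom kj\Big/\binom{3k}{k+j}.$$
For $j<k$, direct calculation gives
$$\frac{\pi_{j+1}}{\pi_j}=1+\frac{k(k-1-2j)}{(j+1)(2k-j)}. \tag{1}$$
So $\pi_j$ is largest at $j=\lceil k/2\rceil$, where both binomial coefficients are central. The standard bounds $2^m/(2\sqrt m)\le\binom m{\lceil m/2\rceil}\le2^m/\sqrt m$ give
$$\pi_j\le4\cdot4^{-k}\quad\text{for all }j.$$
The ratio (1) is at least $3/2$ when $j+1\le k/3$. Comparing with $\pi_{\lfloor k/3\rfloor}$, we get
$$\pi_j\le6\,(2/3)^{k/12}\,4^{-k}\quad\text{for }j\le k/4 .$$

The probability that at least $\Lambda j$ triples are one-sided for $U$ is at most
$$\binom N{\Lambda j}(2\pi_j)^{\Lambda j}\le\Bigl(\frac{2eN\pi_j}{\Lambda j}\Bigr)^{\Lambda j}.$$
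If $j>k/4$, the base of this power is at most $32e/\Lambda$, which is at most $1/2$ for large $\Lambda$. If $j\le k/4$, the base is at most $12ek(2/3)^{k/12}/\Lambda$. Since $(2/3)^{1/12}<2^{-1/30}$, a large absolute $\Lambda$ makes this at most $2^{-k/30}$ for all $k$.

In both cases the probability is at most $2^{-\Lambda k/30}$. There are at most $2^{3k}$ sets $U$, so a union bound finishes the proof once $\Lambda>90$. □

*Proof of Proposition 4.3.* Take one leaf for each triple $(C,A,B)$ in the list of Lemma 4.5. Put $f(z)=1$ exactly when there is a secret $s$ with
$$s(C)=1,\qquad C\subseteq U(s),\qquad A\cap U(s)\ne\emptyset .$$
This condition involves only the roots in $C\cup A$. Define $g$ in the same way, with $B$ in place of $A$.

Suppose $f(z)=1$ and $g(z)=0$, and let $s$ witness $f(z)=1$. Then $|U(s)|>k$. Also $U(s)$ misses $B$, since otherwise $s$ would witness $g(z)=1$. So the triple is one-sided for $U(s)$. The same argument applies with $f$ and $g$ exchanged. By Lemmas 4.5 and 4.4, the number of leaves with $f(z)\ne g(z)$ is at most
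$$\sum_{s:\,|U(s)|>k}\Lambda(|U(s)|-k)\le2\Lambda k .$$

For secrecy, choose $s$ uniformly and put $Z_u(D)=s(D)$ for all $u\notin D$. Every root supports $s$. Any other secret differs from $s$ at some $D$, so its support lies in $D$ and has at most $k$ elements. Hence $f(Z)=s(C)$. No root in $C$ records this bit, so it is uniform and independent of $Z_C$. □

*Proof of Theorem 3.4(1).* First, $K(n,d)\ge1$. To see this, let $M$ copy a bit $X$ to a bit $Y$, let $G$ be its graph, and let $H$ have no edges. This handles the cases $d=1$ and $n<7$.

Otherwise, take the largest $k\ge1$ with $2k\le d$ and $k(4^k+3)\le n$. Proposition 4.3 and Lemma 4.2 give
$$K(n,d)\ge \frac{2^k}{4\sqrt{2\Lambda}} .$$
By maximality, either $2k+2>d$, or $n<(k+1)(4^{k+1}+3)\le5\cdot4^k\lg n$. So $4^k\ge\frac15\min\{2^d,n/\lg n\}$. □

### 4.3 Binary variables

The roots above have very large outcome sets. The next construction uses only bits, and it has a bounded number of disagreements. The price is a larger constant in the in-degree.

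**Proposition 4.6.** There is an absolute constant $L$ such that, for every $N\ge2$, there is an $(N,L)$-readout with $O(\lg N)$ binary roots.

*Proof.* We use the existence of cubic expanders [3]. There is $\gamma>0$ such that, for all large even $k$, some 3-regular graph on $\{1,\dots,k\}$ has at least $\gamma|T|$ edges leaving each set $T$ with $|T|\le k/2$. Fix such a graph.

The roots are two bits $y_{i,0},y_{i,1}$ for each vertex $i$, and a bit $w_{ij}$ for each edge $ij$. There are fewer than $4k$ roots. Bits are added modulo 2. The *vote* of the vertex $i$ is $t_i=(-1)^{y_{i,0}+y_{i,1}}$.

A leaf is specified by two strings $\sigma,\tau\in\{0,1\}^k$. Its sets of roots are
$$C=\{y_{i,\sigma_i}:1\le i\le k\}\cup\{w_{ij}:\sigma_i=\sigma_j\},$$
$$A=\{y_{i,1-\sigma_i}:\tau_i=0\},\qquad B=\{y_{i,1-\sigma_i}:\tau_i=1\}.$$
The leaf *accepts* if $y_{i,\sigma_i}+y_{j,\sigma_j}=w_{ij}$ for every edge with $\sigma_i=\sigma_j$. Acceptance depends only on $C$. Put $f=1$ exactly when the leaf accepts and $\sum_{\tau_i=0}t_i<0$. Put $g=1$ exactly when it accepts and $\sum_{\tau_i=1}t_i<0$.

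Fix an assignment of the roots, and choose $\sigma,\tau$ independently and uniformly. We bound the probability that $f\ne g$ in two cases.

1. Suppose $|\sum_it_i|\ge k/2$. Both partial sums have the sign of the total unless $|\sum_i(-1)^{\tau_i}t_i|\ge k/2$. By Hoeffding's inequality, this has probability at most $2e^{-k/8}$.

2. Suppose $|\sum_it_i|<k/2$. Each vote occurs more than $k/4$ times, so at least $\gamma k/4$ edges join opposite votes. An edge meets at most four others, so these edges contain a matching of size at least $\gamma k/20$. For each edge $ij$ of the matching we have $y_{i,0}+y_{j,0}\ne y_{i,1}+y_{j,1}$. Hence $y_{i,b}+y_{j,b}\ne w_{ij}$ for one value of $b$, and the leaf rejects if $\sigma_i=\sigma_j=b$. These events are independent and each has probability $1/4$. So the leaf accepts with probability at most $(3/4)^{\gamma k/20}$. If it rejects, then $f=g=0$.

Thus there is an absolute $0<\beta<1/2$ such that, for large $k$, the probability is at most $2^{-2\beta k}$ for every assignment.

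Choose a sufficiently large even $k=O(\lg N)$ with $N\le2^{\beta k}$, and choose $N$ leaves independently. Put $L=\lceil5/\beta\rceil$. For a fixed assignment, the probability of at least $L$ disagreements is at most $(N2^{-2\beta k})^L\le2^{-5k}$. There are at most $2^{4k}$ assignments. Also, the probability that some leaf has $A=\emptyset$ is at most $N2^{-k}\le2^{-k/2}$. So some choice of leaves satisfies agreement and has every $A$ nonempty.

For secrecy, take independent uniform bits $s,a_1,\dots,a_k$, and put
$$y_{i,b}=a_i+bs,\qquad w_{ij}=a_i+a_j .$$
Every leaf accepts and every vote is $(-1)^s$, so $f=s$. For a fixed leaf, the string $(a_i+\sigma_is)_i$ is uniform and independent of $s$. It determines every root in $C$, since each $w_{ij}$ in $C$ is the sum of two of its entries. □

*Proof of Theorem 3.4(2).* For large $n$, apply Proposition 4.6 with $N=\lceil n/2\rceil$. There are at most $n$ variables, and the in-degree is at most the number of roots, which is $O(\lg n)$. Lemma 4.2 gives $K(n,d)\ge\frac14\sqrt{n/(2L)}$. For bounded $n$, use the binary example that showed $K(n,d)\ge1$. □

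*Proof of Theorem 3.5.* Apply Proposition 4.6 and Lemma 4.2 with $\lambda=\epsilon^2/(2L)$ and $N=\lceil4\lambda^{-1}\ln(1/\epsilon)\rceil$. Then $\delta_M(H)\le\epsilon$ and $\delta_M(G\cap H)\ge\sqrt{1-\epsilon}\ge1-\epsilon$. □

**Remark 4.7.** Take the disjoint union of these models for $\epsilon=1/3,1/4,\dots$. This is an infinite DAG model with finite ancestral sets, as in [8, Example 5.9], and each component is an exact finite view of it. So a uniform estimate fails even among the views of one such model.

## 5 Upper bounds

Let $P,Q$ be models with the same $n$ variables and outcome sets, whose graphs $G,H$ have in-degree at most $d$, where $d\ge1$. Put
$$C_v=\mathrm{pa}_G(v)\cap\mathrm{pa}_H(v),\qquad A_v=\mathrm{pa}_G(v)\setminus C_v,\qquad B_v=\mathrm{pa}_H(v)\setminus C_v .$$
Fix any assignment $o$. We define a model $R$ with graph $G\cap H$ by holding the deleted inputs of $P$ at $o$:
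$$r_v(x)=p_v(x_{C_v},o_{A_v}).$$

**Proposition 5.1.**

1. $\Delta(P,R)\le2\sqrt n\,\Delta(P,Q)$.
2. If $G$ and $H$ have no common edge, then $\Delta(P,R)\le10d\,\Delta(P,Q)$.
3. $\Delta(P,R)\le37\cdot2^{d/2}\,\Delta(P,Q)$.

This implies parts 3 and 4 of Theorem 3.4. Indeed, if $\Delta(P,R)\le a\,\Delta(P,Q)$, then Lemma 3.6 gives
$$e_\alpha(R)\le(1+\sqrt2\,a)\bigl(e_\alpha(P)+e_\alpha(Q)\bigr),$$
and we take the infimum over $P$ and $Q$.

For the proof, put $\eta=\Delta(P,Q)^2$. Fix an assignment $x$, and put
$$w_v=h^2(p_v(x),r_v(x)).$$
The graph of $R$ is contained in $G$. By Lemma 3.7(1), it is therefore enough to bound $\sum_vw_v$ for each $x$.

*Proof of Proposition 5.1(1).* Changing $x$ to $o$ on $A_v$ does not change $q_v$. By Lemma 3.7(2), both $p_v(x)$ and $r_v(x)$ are within $\sqrt\eta$ of $q_v(x)$. So $w_v\le4\eta$. □

*Proof of Proposition 5.1(2).* Since $\Delta\le1$, we may assume $\eta\le1/2$. For $0\le t\le1$, let $b_u\sim\mathrm{Bern}(t)$ be independent. Put $z_u=x_u$ if $b_u=1$, and $z_u=o_u$ otherwise. Regard $\phi_v=\sqrt{p_v(z)/2}$ and $\psi_v=\sqrt{q_v(z)/2}$ as Euclidean vectors, and put $m_v(t)=\mathbb E\phi_v$. Since $C_v$ is empty, we have $w_v=\|m_v(1)-m_v(0)\|^2$, and $\phi_v,\psi_v$ are independent. Independence gives
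$$\mathbb E\|\phi_v-m_v(t)\|^2\le\mathbb E\|\phi_v-\psi_v\|^2=\mathbb E\,h^2(p_v(z),q_v(z)).$$
Differentiating the product measure, we get for $0<t<1$
$$m_v'(t)=\mathbb E\Bigl[(\phi_v-m_v(t))\sum_{u\in A_v}\frac{b_u-t}{t(1-t)}\Bigr].$$
The inner sum has second moment at most $d/(t(1-t))$. By Cauchy–Schwarz and Lemma 3.7(3),
$$\sum_v\|m_v'(t)\|^2\le\frac{10d^2\eta}{t(1-t)} .$$
Since $\int_0^1dt/\sqrt{t(1-t)}=\pi$, the curve $(m_v(t))_v$ has length at most $\pi\sqrt{10}\,d\sqrt\eta\le10d\sqrt\eta$. The distance between its endpoints is $(\sum_vw_v)^{1/2}$. □

### 5.1 The bound $2^{d/2}$

Suppose we set each variable to $x$ or $o$ by a fair coin. The $G$-parents of $v$ then take the values that define $r_v(x)$ with probability at least $2^{-d}$. To see the effect on $v$, we must leave $v$ free of intervention, and this may disturb its children in $H$.

We deal with this by using two random experiments. The first compares $r_v(x)$ with $q_v$ at the disturbed inputs. The second compares $q_v$ at those same inputs with $p_v(x)$, and costs exponentially less.

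*Proof of Proposition 5.1(3).* Since $\Delta\le1$, we may assume $\eta\le1/8$.

Let $\xi_u\sim r_u(x)$, for $u\in V$, be independent of each other and of all other random choices. A *pattern* is a word in the letters $\mathsf x,\mathsf o,\mathsf f$, indexed by a set of variables. It gives the variable $u$ the value $x_u$, $o_u$ or $\xi_u$, respectively. For a pattern $\omega$ on $B_v$, let $q_v[\omega]$ be the random distribution obtained by evaluating $q_v$ at $x$ on $C_v$ and according to $\omega$ on $B_v$. Put
$$F_v(\omega)=\mathbb E_\xi\,h^2(p_v(x),q_v[\omega]).$$

*Step 1: choosing the free variables.* Put $\theta=1/16$. Independently, give each variable $u$ a uniform letter $\sigma_u\in\{\mathsf x,\mathsf o\}$ and a bit $\tau_u$ with
$$\Pr(\tau_u=1)=\theta\,2^{|\mathrm{pa}_G(u)|-d}.$$
Let $E_u$ be the event that $\tau_u=1$, that $\sigma$ is $\mathsf x$ throughout $C_u$, and that $\sigma$ is $\mathsf o$ throughout $A_u$. Then $\Pr(E_u)=\theta2^{-d}$.

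Let $I$ be the set of variables $v$ such that

- (a) $E_v$ holds;
- (b) at most half of the letters $\sigma_u$ with $u\in B_v$ are $\mathsf o$;
- (c) $E_u$ fails for every $u\in\mathrm{pa}_G(v)$.

Condition (b) is independent of $E_v$ and has probability at least $1/2$.

For (c), list the $G$-parents of $v$ in a topological order of $G$. If $u$ is the $i$th, then $|\mathrm{pa}_G(u)\cap\mathrm{pa}_G(v)|\le i-1$. The bit $\tau_u$ and the letters outside $\mathrm{pa}_G(v)$ are independent of $E_v$, so
$$\Pr(E_u\mid E_v)\le\theta\,2^{|\mathrm{pa}_G(u)|-d}\,2^{-|\mathrm{pa}_G(u)\setminus\mathrm{pa}_G(v)|}\le\theta\,2^{i-1-d}.$$
These bounds sum to at most $\theta$. Hence
$$\Pr(v\in I)\ge\theta2^{-d}\bigl(\tfrac12-\theta\bigr)\ge\theta2^{-d}/4. \tag{2}$$

Let $\omega_v$ be the pattern on $B_v$ that is $\mathsf f$ on $B_v\cap I$ and agrees with $\sigma$ elsewhere.

*Step 2: the first experiment.* Fix $\sigma$ and $\tau$, and intervene on $V\setminus I$ according to $\sigma$. By (a) and (c), no member of $I$ has a $G$-parent in $I$. So in $P$, the free variables have exactly the distribution of $(\xi_v)_{v\in I}$. When the free variables take the values $\xi$, the mechanism of $v\in I$ in $Q$ is $q_v[\omega_v]$.

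Order $I$ topologically for $H$. The distribution under $P$ is a product, so its kernels in this order are the $r_v(x)$. Apply Lemma 2.3(3) with
$$Z=\sum_{v\in I}\min\bigl\{w_v,\ h^2(r_v(x),q_v[\omega_v])\bigr\},\qquad W=\sum_{v\in I}w_v .$$
This gives $\mathbb E_\xi Z\le2(1+W)\eta\le2\eta+W/4$.

By the triangle inequality,
$$w_v\le2\min\bigl\{w_v,\ h^2(r_v(x),q_v[\omega_v])\bigr\}+2h^2(p_v(x),q_v[\omega_v]).$$
Summing over $I$ and averaging over $\xi$ gives $W\le4\eta+W/2+2\sum_{v\in I}F_v(\omega_v)$. Rearrange this, average over $\sigma$ and $\tau$, and use (2):
$$\frac{\theta2^{-d}}4\sum_vw_v\le8\eta+4\sum_v\sum_\omega\Pr(v\in I,\ \omega_v=\omega)\,F_v(\omega). \tag{3}$$

*Step 3: the second experiment.* Choose a pattern on $V$ with independent letters, giving $\mathsf x,\mathsf o,\mathsf f$ the probabilities $2/3$, $1/4$ and $1/12$. Let $z$ be the resulting assignment. For a pattern $\omega$ on $B_v$, let $\nu(\omega)$ be its probability under this choice.

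All letters on $\mathrm{pa}_G(v)$ are $\mathsf x$ with probability at least $(2/3)^d$, independently of the letters on $B_v$. On this event $p_v(z)=p_v(x)$, and $q_v(z)=q_v[\omega]$, where $\omega$ is the pattern on $B_v$. Taking expectations in Lemma 3.7(3) therefore gives
$$(2/3)^d\sum_v\sum_\omega\nu(\omega)F_v(\omega)\le10d\eta. \tag{4}$$

*Step 4: comparing the experiments.* Let $\omega$ be a pattern on $B_v$ with $i$ letters $\mathsf x$, $j$ letters $\mathsf o$ and $l$ letters $\mathsf f$. Put $b=i+j+l\le d$.

The event that $v\in I$ and $\omega_v=\omega$ requires $E_v$. It also prescribes $i+j$ letters $\sigma_u$, and requires $l$ bits $\tau_u$ to be 1, all with $u\in B_v$. These requirements are independent, since $B_v$ is disjoint from $\{v\}\cup\mathrm{pa}_G(v)$. So
$$\Pr(v\in I,\ \omega_v=\omega)\le\theta2^{-d}\,2^{-(i+j)}\theta^l=\theta2^{-d}\,(3/4)^{b-j}\,2^j\,\nu(\omega).$$
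By (b), the event is impossible unless $j\le b/2$. In that case $(3/4)^{b-j}2^j\le(3/2)^{b/2}\le(3/2)^{d/2}$.

Inserting this into (3), and then using (4), we obtain
$$\sum_vw_v\le512\cdot2^d\eta+160\,d\,(3/2)^{3d/2}\eta .$$
Finally, $(3/2)^{3/2}<0.92\cdot2$, and $d\,(0.92)^d\le5$ for all $d$. So $\sum_vw_v\le1312\cdot2^d\eta\le37^2\,2^d\eta$. □

**Remark 5.2.** Two finer questions about $K$ are left open. For $\lg n-\lg\lg n<d<c_3\lg n$, we have determined $K(n,d)$ only up to a factor $O(\sqrt{\lg n})$. For binary variables and unrestricted $n$, Propositions 4.6 and 5.1 show that the best constant is $2^{\Theta(d)}$, but we have not determined the constant in the exponent.
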